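# Can Infinitely Deep GPs Learn? A Sharp Threshold and a Rank-One Limit for the Posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep Gaussian process (GP) with radial basis function (RBF) layers of width $d$ has a critical bandwidth $r_c(d)$. Kozdoba and Mannor showed that, as the depth $L$ grows, the prior has a non-degenerate limit below $r_c(d)$ and collapses to constants above it. The collapsing regime is usually regarded as useless for inference.

We determine the infinite-depth limit of the *posterior* given exact observations, at every bandwidth and every fixed width, and find that the two regimes exchange roles. For $r\le r_c(d)$, the limiting predictions do not depend on the inputs. For $r>r_c(d)$, the prior multiplied by $L^{3/2}\rho^{-L}$, with an explicit $\rho<1$, converges to an infinite measure on non-constant analytic functions. These functions factor through a single scalar feature, and the posteriors converge to the posterior of this measure. When labels are fitted within a fixed tolerance, $n$ samples give error $O(1/n)$ uniformly in the depth if and only if $r>r_c(d)$. We also settle the behaviour of the prior at $r=r_c(d)$.

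## 1 Introduction

A prior is useful for what it predicts after seeing data. For deep GPs [7], the study of large depth has concentrated on the prior itself [8, 9, 20, 26]. Kozdoba and Mannor [20] found the exact bandwidth $r_c(d)$ above which a composition of RBF layers synchronises, so that any two inputs eventually receive almost the same output. Below $r_c(d)$ they obtained a non-degenerate exchangeable limit, which they propose as a generative prior. This leaves open whether an infinitely deep GP can learn a function.

**Why condition before taking the limit.** Neither limit of the prior can learn one: an exchangeable limit has forgotten the inputs, and a constant function cannot fit two different labels. In the synchronising regime, however, conditioning does not commute with the limit. Two different labels exclude the constants, so the posterior is determined by the exponentially small part of the prior that has not synchronised. We identify that part.

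**An infinitely deep prior on functions.** After renormalisation, the unsynchronised part converges to a measure $\Pi$ on functions $\Psi\circ g$ with $g$ scalar. The first layers compute the feature $g$ and shrink it until the layers act almost linearly. The middle layers carry it at that small scale. The last layers enlarge it again and apply the read-out $\Psi$. For scalar outputs, every non-constant continuous function lies in the support of $\Pi$.

**The critical bandwidth.** At $r=r_c(d)$, which [20] leaves open, the images of $n$ inputs merge in probability, yet they all separate simultaneously infinitely often. Their law, multiplied by $\sqrt L$, has an exchangeable limit. For prediction, the critical bandwidth therefore belongs with the smaller ones.

**Summary of contributions.** We prove:

1. a limit theorem on function space for $r>r_c(d)$ (Theorem 4.1);
2. a limit theorem at $r=r_c(d)$ (Theorem 4.2);
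3. convergence of the posterior and asymptotics of the evidence at every bandwidth (Theorem 4.3);
4. that learning uniformly in the depth occurs exactly for $r>r_c(d)$ (Theorem 4.5).

**Organization.** Section 2 discusses earlier work and Section 3 sets up the model. Section 4 states the results with sketches, and Section 5 lists limitations and open questions. Appendix A contains the proofs.

## 2 Previous Work

**Depth asymptotics of compositional GPs.** Dunlop et al. [8] proved collapse for $r>\sqrt d$, and Tong and Choi [26] extended their moment calculation to other kernels. The sharp threshold and the convergence below it are due to [20]. Perlino et al. [24] show how input connections and intermediate observations prevent collapse. We keep the plain chain and observe only its output.

**Posteriors of deep models.** The contraction rates in [6, 10] concern growing samples, rather than infinite depth at fixed data. The closest precedent for our dichotomy is Xiao, Pennington and Schoenholz [28]. At infinite width, they found that kernel predictors can remain data dependent at large depth in the ordered phase, and fail to generalise in the chaotic phase. Their kernel is deterministic, so no feature is learned. Hanin and Zlokapa [15] solved Bayesian interpolation for deep linear networks. Weakly nonlinear networks of diverging width are treated perturbatively in [14, 16]. We know of no earlier identification of the infinite-depth posterior of a deep GP of fixed width.

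**Low rank at large depth.** Duvenaud et al. [9] observed that Jacobians drawn from a deep GP prior are dominated by one singular value. Jacot [18] found a bias towards low-dimensional bottlenecks in deep networks with weight decay. Theorem 4.1 gives a Bayesian counterpart.

**Branching processes and conditioned walks.** Liang and Tran-Bach [22] related compositional kernels to Galton–Watson processes. At finite width, the corresponding object is a branching process in a random environment [1, 12, 13]. From that literature we borrow the exponential tilting and the decoupling of the two ends of a conditioned walk. The factor $L^{-3/2}$ is also familiar from local limit theorems on groups [5, 21]. The triangular form of the Jacobians goes back to Newman [23], and critical affine recursions have infinite invariant measures [3]. The new work here is to control a whole nonlinear function under the conditioning and, at criticality, all pairs of points at once. We use the splitting construction for Markov chains as presented in [17, 19].

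## 3 Notation and preliminaries

Let $k(x,x')=e^{-|x-x'|^2/(2r^2)}$ and $q=1-k$. The hidden layers $G_1,G_2,\ldots:\mathbb R^d\to\mathbb R^d$ and the output layer $G:\mathbb R^d\to\mathbb R^p$ are independent. Their coordinates are independent centred GPs with kernel $k$. Put
$$B_L=G_L\circ\cdots\circ G_1,\qquad F_L=G\circ B_L,\qquad \Pi_L=\mathrm{Law}(F_L).$$
The case $p=d$ is the model of [20]. We regard $\Pi_L$ as a measure on $\mathcal C=C(\mathbb R^d,\mathbb R^p)$, with locally uniform convergence.

For $x\ne x'$, let $V_j=B_jx'-B_jx$ and $Q_j=q(B_jx,B_jx')$. Given the earlier layers, $V_j\sim\mathcal N(0,2Q_{j-1}I_d)$. Hence the *multipliers* $m_j=|V_j|^2/(2r^2Q_{j-1})$ are i.i.d. with law $\chi^2_d/r^2$, and
$$Q_j=1-e^{-m_jQ_{j-1}}. \tag{1}$$

With $\psi$ the digamma function, $r_c(D)=\sqrt2\,e^{\psi(D/2)/2}$ is an increasing bijection of $(0,\infty)$. For $r>r_c(d)$, define a real number $D>d$ by $r_c(D)=r$, and set
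$$\theta=\frac{D-d}2,\qquad \rho=\mathbb E\,m_1^\theta=\Big(\frac2{r^2}\Big)^\theta\frac{\Gamma(D/2)}{\Gamma(d/2)},\qquad N_L=L^{3/2}\rho^{-L}.$$
Weighting the law of $m_1$ by $m_1^\theta/\rho$ gives $\chi^2_D/r^2$, whose logarithm has mean zero. Thus $\theta$ minimises $s\mapsto\mathbb E m_1^s$, and $\rho<1$.

A *weight* is a function $W(f)=\min\{1,|f(x)-f(x')|^{2b}\}$ with $x\ne x'$ and $b>\theta$. A continuous $\Phi:\mathcal C\to\mathbb R$ is *admissible* if $|\Phi|$ is at most a constant times a finite sum of weights.

## 4 Results

**Theorem 4.1 (The infinitely deep prior).** *Let $r>r_c(d)$. There is a $\sigma$-finite measure $\Pi=\Pi^{(p)}$ on the non-constant functions in $\mathcal C$ with the following properties.*

*(i) For every admissible $\Phi$,*
$$\lim_{L\to\infty}L^{3/2}\rho^{-L}\,\mathbb E\,\Phi(F_L)=\int\Phi\,d\Pi\in\mathbb R .$$

*(ii) $\Pi$-almost every $f$ is real-analytic and equals $\Psi\circ g$, where $g:\mathbb R^d\to\mathbb R$ is real-analytic and $\Psi$ is locally Lipschitz on $g(\mathbb R^d)$.*

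*(iii) The support of $\Pi$ contains every non-constant $\Psi\circ g$ with $g:\mathbb R^d\to\mathbb R$ and $\Psi:\mathbb R\to\mathbb R^p$ continuous.*

*(iv) The image of $\Pi^{(d)}\otimes\mathrm{Law}(G)$ under $(f,G)\mapsto G\circ f$ is $\rho\,\Pi^{(p)}$. In particular, $\Pi$ has infinite mass.*

**Sketch.** Follow one pair of inputs and tilt its multipliers to $\chi^2_D/r^2$. The logarithm of their product becomes a centred random walk. The pair typically stays apart by making one long negative excursion, which has tilted probability of order $L^{-3/2}$. We show that every compact set of inputs is drawn into the linear regime early in this excursion. Directions transverse to the pair still contract, so the middle layers act as multiplication by a scalar. A local limit theorem for this scalar gives the convergence.

**The critical bandwidth.** The *$n$-point chain* is $Z_L=(B_Lx_1,\ldots,B_Lx_n)$, on configurations of distinct points. Write $q_{st}(z)=q(z_s,z_t)$.

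**Theorem 4.2 (The critical limit).** *Let $r=r_c(d)$ and $n\ge2$. The $n$-point chain is Harris recurrent. It has an infinite exchangeable invariant measure $\pi_n$ such that, for all $s\ne t$ and all distinct starting points, $0<\int q_{st}\,d\pi_n<\infty$ and*
$$\big\|\,\sqrt L\,q_{st}\,\mathrm{Law}(Z_L)-q_{st}\,\pi_n\big\|_{\mathrm{TV}}\longrightarrow0 .$$

**Sketch.** While the configuration is small, its difference vectors align and receive nearly equal multipliers. Their ratios therefore change appreciably only during $O(\sqrt L)$ of the first $L$ layers. The saturation in (1) pulls these ratios back, which forces all pairs to separate together. Renewal theory then gives the limit.

**The posterior.** Fix $n\ge2$, distinct inputs $x_i$ and distinct labels $y_i\in\mathbb R^p$. Let $R(z)=(k(z_s,z_t))_{s,t}$, and let $\ell(z)$ be the density of $\mathcal N(0,R(z)\otimes I_p)$ at $y$. The output layer conditioned on $G(z_i)=y_i$ is $G_z=G+k(\cdot,z)R(z)^{-1}(y-G(z))$. The evidence is $\mathbb E\,\ell(Z_L)$, and the posterior is given by
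$$\int\Phi\,d\Pi_L(\cdot\mid y)=\frac{\mathbb E[\ell(Z_L)\,\Phi(G_{Z_L}\circ B_L)]}{\mathbb E\,\ell(Z_L)} . \tag{2}$$

**Theorem 4.3 (Sharp dichotomy for the posterior).** *As $L\to\infty$ the following hold.*

*(i) For some $c\in(0,\infty)$, the evidence is asymptotic to $c$ if $r<r_c(d)$, to $cL^{-1/2}$ if $r=r_c(d)$, and to $cL^{-3/2}\rho^L$ if $r>r_c(d)$.*

*(ii) If $r\le r_c(d)$, the posterior law of $F_L$ at finitely many distinct new inputs converges in total variation. The limit depends on the positions of neither the training inputs nor the new inputs.*

*(iii) If $r>r_c(d)$, the posterior converges weakly on $\mathcal C$ to a version of the conditional law of $\Pi$ given the data. The limit is carried by real-analytic interpolants that factor as in Theorem 4.1(ii).*

Thus for $p\ge2$ the range of a limiting posterior draw is a curve, whatever the data and the width. The data also move the hidden layers to criticality.

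**Corollary 4.4 (The posterior is critical).** *Let $r>r_c(d)$. Under the posterior, the empirical law of the multipliers $m_1,\ldots,m_L$ of two training inputs converges weakly, in probability, to $\chi^2_D/r^2$. This is the multiplier law of a critical chain of fractional width $D$.*

**Generalisation.** Let $p=1$. Let $(X,Y),(X_1,Y_1),\ldots$ be i.i.d., where the law of $X$ is non-atomic and compactly supported. Assume $|Y-f_0(X)|\le\varepsilon_0$ for some continuous $f_0$; the noiseless case is $\varepsilon_0=0$. Fix a tolerance $\varepsilon>\varepsilon_0$ and put
$$\mathcal V_n=\{f:|f(X_i)-Y_i|\le\varepsilon\text{ for }i\le n\},\qquad \mathrm{err}(f)=\mathbb P(|f(X)-Y|>\varepsilon).$$
Let $\mathrm{Risk}(n,L)$ be the expected error of a draw from $\Pi_L(\cdot\mid\mathcal V_n)$. Let $e_0$ be the infimum of $\mathrm{err}$ over constant functions.

**Theorem 4.5 (Learning at every depth).** *Assume $e_0>0$. If $r>r_c(d)$, there is a constant $C$ such that*
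$$\sup_{L\ge1}\mathrm{Risk}(n,L)\le C/n\qquad\text{for all }n\ge1 .$$
*If $r\le r_c(d)$, then $\displaystyle\liminf_{n\to\infty}\liminf_{L\to\infty}\mathrm{Risk}(n,L)\ge e_0$.*

## 5 Conclusions and Future Work

For hard observations, an infinitely deep RBF GP learns precisely at the bandwidths above $r_c(d)$. It does so through one scalar feature.

Several limitations remain. First, the likelihood must exclude constants. With Gaussian noise of fixed variance and fixed data, predictions for $r\ge r_c(d)$ do collapse to constants. Second, Theorem 4.5 uses a positive tolerance, and its constant is not explicit. Consistency of the exact interpolating posterior for a given target remains open. Third, we give no rate of convergence in $L$ and treat only the RBF kernel. It would be useful to know how much data a depth-$L$ model needs before it uses a second feature.

## Appendix A. Proofs

Constants $c,C>0$ may change from line to line and never depend on $L$.

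### A.1 Standard facts

For any centre $z$, the functions $k(\cdot,z)(\cdot-z)^\alpha/(r^{|\alpha|}\sqrt{\alpha!})$ form an orthonormal basis of the reproducing kernel Hilbert space (RKHS) of $k$ [25]. So each layer extends to an entire function. Each layer also has full support in the continuous functions on any compact set [27]. By a finite covering, the probability of an $\varepsilon$-ball is bounded below as its centre ranges over a compact family.

For a configuration $z$ of $n$ distinct points, let $\delta(z)=\min\{1,\min_{s\ne t}|z_s-z_t|\}$. The function
$$k(\cdot,z_s)\prod_{t\ne s}\Big(1-\frac{\langle\cdot-z_s,z_t-z_s\rangle}{|z_t-z_s|^2}\Big)$$
equals $1$ at $z_s$, vanishes at the other points, and has RKHS norm at most $C\delta(z)^{-n}$. So the variance of a scalar GP at $z_s$, given its values at the other points, is at least $c\,\delta(z)^{2n}$. Therefore
$$\det R(z)\ge c\,\delta(z)^{2n^2}. \tag{3}$$

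Let $S$ be a random walk from $0$ whose steps have a density, mean zero and finite variance. Put $M_j=\max_{0\le i\le j}S_i$ and $U(x)=\sum_{j\ge0}\mathbb P(S_j=M_j\le x)$. We use the following facts for $S$ and for $-S$.

**(W1)** [2, Lemma A.1] For $x,y\ge0$ and $j\ge0$,
$$\mathbb P(M_j\le x,\ S_j\ge x-y)\le C(1+x)\min\{(1+y)^2,1+j\}\,(1+j)^{-3/2}.$$

**(W2)** For $x\ge0$, the measures $j^{3/2}\,\mathbb P(M_j\le x,\ x-S_j\in dy)$ converge vaguely on $[0,\infty)$ to a measure with a positive density. This is [1, Proposition 2.1], which states the convergence of their Laplace transforms.

**(W3)** [4] We have $U(0)=1$, $U(x)\asymp1+x$, and $U(x)=\mathbb E[U(x-S_1);S_1\le x]$ for $x\ge0$.

Sum (W1) over integer levels, and note that $M_L-S_L$ has the law of $\max_{j\le L}(-S_j)$. For $\alpha,\beta>0$ this gives
$$\mathbb E\,e^{-\alpha M_L-\beta(M_L-S_L)}\le CL^{-3/2},\qquad \mathbb E\,e^{-\beta(M_L-S_L)}\le CL^{-1/2}. \tag{4}$$

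From now on $S_j=\sum_{i\le j}\log m_i$. By (1), $Q_L\le Q_je^{S_L-S_j}$ for every $j\le L$, so
$$Q_L\le e^{S_L-M_L}. \tag{5}$$

### A.2 Tilting and a moving frame

In Sections A.2–A.4, $r>r_c(d)$. Fix a weight $W$ and its pair of inputs. Let $\mathbb P^*$ be the measure obtained by weighting each $m_j$ by $m_j^\theta/\rho$. Under $\mathbb P^*$ the walk $S$ is centred, and $d\mathbb P=\rho^Le^{-\theta S_L}d\mathbb P^*$ on the first $L$ layers.

For $A\ge1$ let $\mathcal E_L=\{M_L\le A,\ S_L\ge-A\}$. Given the hidden layers, the mean of $W(F_L)$ is at most $CQ_L^b$. By (5),
$$e^{-\theta S_L}Q_L^b\le e^{-\theta M_L-(b-\theta)(M_L-S_L)}.$$
Outside $\mathcal E_L$, either $M_L$ or $M_L-S_L$ exceeds $A$. Hence (4) gives
$$N_L\,\mathbb E\,W(F_L)\le C,\qquad N_L\,\mathbb E[W(F_L);\mathcal E_L^c]\le Ce^{-cA}, \tag{6}$$
with constants independent of $A$ and of the pair.

Since $\Pi_L$ is invariant under isometries of the input, we may take the pair to be $(0,v_0e_1)$. Let $\sigma$ be the smooth odd function with $\sigma(v)^2=2q(0,ve_1)$ and $\sigma'(0)=1/r$. Define
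$$\lambda_v\varphi=\frac{\varphi(ve_1)-\varphi(0)}{\sigma(v)},\qquad\lambda_0\varphi=r\,\partial_1\varphi(0),\qquad k_v(y)=\lambda_vk(\cdot,y)-\lambda_vk(\cdot,0).$$
For a hidden layer $\tilde G$, the vector $\lambda_v\tilde G$ is standard Gaussian. The residual
$$\tilde G^v(y)=\tilde G(y)-\tilde G(0)-k_v(y)\lambda_v\tilde G$$
is independent of $\lambda_v\tilde G$, and its law is invariant under orthogonal maps of the output.

Take i.i.d. *marks* $(m_j,\tilde G_j)$ with independent components. Define i.i.d. maps of $\mathbb R^{1+d}$ by
$$H_j(v,y)=\big(r\sqrt{m_j}\,\sigma(v),\ \ \tilde G_j^v(y)+r\sqrt{m_j}\,k_v(y)e_1\big),$$
and write $H_L\circ\cdots\circ H_1(v_0,y)=(v_L,\hat B_L(y))$. Then, jointly with the multipliers,
$$F_L\overset{d}{=}G\circ\hat B_L. \tag{7}$$
To see this, apply after each layer an isometry that returns the pair to the form $(0,ve_1)$. Choose its orthogonal part as a function of $\lambda_v$ of that layer. This turns $\lambda_v$ of the layer into $r\sqrt{m_j}e_1$ and preserves the law and independence of the residual. The inverse isometry is absorbed into the next layer without changing its law. Under $\mathbb P^*$, only the law of the $m_j$ changes.

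There are variables $\zeta_j\ge1$, functions of the $j$th mark with all moments finite under $\mathbb P^*$, such that
$$\|D^iH_j(w)\|\le\zeta_j(1+|w|)^{1/2},\qquad i=0,1,2, \tag{8}$$
for $w\in\mathbb R\times\mathbb C^d$ with $|\mathrm{Im}\,w|\le1$. Indeed, the suprema of derivatives of $\tilde G_j$ over unit boxes in this strip have identical Gaussian tails. The functions $\sigma$ and $k_v(y)$ have bounded derivatives there. Near $v=0$ one uses $\lambda_v\varphi=\frac v{\sigma(v)}\int_0^1\partial_1\varphi(tve_1)\,dt$.

Rescale by setting
$$h_j(w)=e^{-S_j/2}H_j(e^{S_{j-1}/2}w),\qquad J_j=Dh_j(0),\qquad J_{j,i}=J_i\cdots J_{j+1},$$
with $J_{j,j}=I$. An *orbit* is a sequence with $w_j=h_j(w_{j-1})$.

Let $\mathcal P=\mathbb R\times\mathbb Re_1$. A superscript $\perp$ denotes orthogonal projection onto $\mathcal P^\perp$, applied on the left for matrices. We have $h_j(0)=0$ and $k_0(y)=y_1k(0,y)/r$. Differentiation shows that $J_j$ is the identity on $\mathcal P$. Its diagonal block on $\mathcal P^\perp$ is $m_j^{-1/2}$ times a $(d-1)\times(d-1)$ matrix of independent $\mathcal N(0,r^{-2})$ entries, independent of $m_j$.

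### A.3 The conditioned dynamics

Fix $A$, on which constants may now depend. Let $\mathbb P_L=\mathbb P^*(\cdot\mid\mathcal E_L)$. By (W2), $\mathbb P^*(\mathcal E_L)\sim cL^{-3/2}$.

By (W3), for $x\ge0$ there is a law $\mathbb P^\downarrow_x$ on infinite sequences of marks whose density on the first $j$ marks is $U(x-S_j)\mathbf 1\{M_j\le x\}/U(x)$. Given these marks, the remaining ones have law $\mathbb P^\downarrow_{x-S_j}$. Put $\mathbb P_\infty=\mathbb P^\downarrow_A$ and $\langle j\rangle=1+\min\{j,L-j\}$.

**Lemma A.1 (Regularity).** *There are constants $\nu\ge2$ and $\kappa\in(0,1)$, and variables $\Lambda\ge1$ that are tight under $(\mathbb P_L)_{L\le\infty}$, such that for all $j\le i\le L$ and $|\mathrm{Im}\,w|\le e^{-A/2}$,*
$$\|J_{j,i}\|\le\Lambda\langle j\rangle^\nu,\qquad\|J_{j,i}^\perp\|\le\Lambda\langle j\rangle^\nu\kappa^{i-j},\qquad\|D^2h_j(w)\|\le\Lambda\langle j\rangle^{-6\nu}(1+|w|). \tag{9}$$

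*Proof.* By (W1), for $i\le L/2$ the first $i$ marks have $\mathbb P_L$-density at most
$$C(1+A-S_i)\mathbf 1\{M_i\le A\} \tag{10}$$
with respect to $\mathbb P^*$. On $\mathcal E_L$, the reversed walk $S_{L-i}-S_L$ stays below $2A$ and ends above $-A$. So the analogous bound holds for the last $i$ marks. We draw two consequences.

First, (W1) gives $\mathbb P_L(S_j\ge-y)\le C(1+y)^3\langle j\rangle^{-3/2}$. With $y=14\nu\log\langle j\rangle$, these bounds have uniformly summable tails. As $S_j\le A$ throughout,
$$\sup_j\,\langle j\rangle^{7\nu}e^{S_j/2}\quad\text{is tight, for every fixed }\nu. \tag{11}$$

Second, if $\Xi\ge0$ depends only on the marks $j+1,\ldots,i$, then
$$\mathbb E_L\Xi\le C(\langle j\rangle+i-j)^{3/2}(\mathbb E^*\Xi^2)^{1/2}. \tag{12}$$
If $i\le L/2$ or $j\ge L/2$, this follows from the density bounds and Cauchy–Schwarz. Otherwise $\langle j\rangle+i-j>L/2$, and $d\mathbb P_L/d\mathbb P^*\le CL^{3/2}$ suffices.

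For a unit vector $u\in\mathcal P^\perp$, the variable $|J_{j,i}^\perp u|^2$ is, under $\mathbb P^*$, a product of $i-j$ independent ratios $\chi^2_{d-1}/\chi^2_D$. Their logarithms have negative mean. So we can choose $\gamma\in(0,1/4)$ and $\kappa<1$ with
$$\mathbb E^*\|J_{j,i}^\perp\|^{2\gamma}\le C\kappa^{4\gamma(i-j)}.$$
For $d=1$ this is trivial. Also $J_{j,i}-J_{j,i-1}=(J_i-I)J_{j,i-1}^\perp$, with independent factors, and $\|J_i\|\le\zeta_im_i^{-1/2}$. Consider
$$T_j=\zeta_jm_j^{-1/2}+\sum_{i\ge j}\kappa^{j-i}\|J_{j,i}^\perp\|+\sum_{i>j}\|J_{j,i}-J_{j,i-1}\|,$$
omitting the first term when $j=0$. Applying (12) to the $\gamma$th power of each term gives $\mathbb E_LT_j^\gamma\le C\langle j\rangle^{3/2}$. Thus $\sup_jT_j\langle j\rangle^{-\nu}$ is tight for $\nu=3/\gamma$. This proves the first two bounds in (9).

The third follows from (8), (11) and $D^2h_j(w)=e^{S_{j-1}/2}m_j^{-1/2}D^2H_j(e^{S_{j-1}/2}w)$. ∎

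**Lemma A.2 (Orbits).** *Assume (9). The following statements are deterministic, with constants depending on $\Lambda$ and on the stated bounds.*

*(a) If $w_0$ is real and small enough, then $|w_i-J_{0,i}w_0|\le C|w_0|^2$ for all $i$.*

*(b) Given $c_0$, there is an integer $a$ such that, for $L\ge2a$, every real orbit with $|w_0|,|w_a|\le c_0$ satisfies $\sup_i|w_i|\le C$.*

*(c) A real orbit bounded by $c_1$ satisfies $|w_i^\perp|\le C\langle i\rangle^{-5\nu}$ and $|w_i-w_{i-1}|\le C\langle i\rangle^{-4\nu}$.*

*(d) Let $w$ be as in (c). Start another orbit at time $j$ from $w_j'\in\mathbb R\times\mathbb C^d$, and put*
$$\Delta=|w_j'-w_j|+\langle j\rangle^\nu|(w_j'-w_j)^\perp|.$$
*If $\Delta\le c$, or if $w'$ is also real and bounded by $c_1$, then $|w_i'-w_i|\le C\Delta$ for $i\ge j$.*

*Proof.* Put $\epsilon_l=h_l(w_{l-1})-J_lw_{l-1}$. Then
$$w_i=J_{j,i}w_j+\sum_{l=j+1}^iJ_{l,i}\epsilon_l,\qquad|\epsilon_l|\le\Lambda\langle l\rangle^{-6\nu}(1+|w_{l-1}|)|w_{l-1}|^2. \tag{13}$$

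(a) Take $j=0$. While the orbit is bounded by $2\Lambda|w_0|\le1$, the sum in (13) is at most $C|w_0|^2$. For small $w_0$ this is at most $\Lambda|w_0|$, which closes the induction.

(b) Take $j=a$. While the orbit is bounded by $\Lambda\langle a\rangle^\nu c_0+1$ and $i\le L-a$, the sum is at most $Ca^{3\nu}a^{1-5\nu}$. For large $a$ this is at most $1$, which closes the induction. The first and last $a$ steps obey $|h_l(w)|\le C_a(1+|w|)^3$.

(c) Now $|\epsilon_l|\le C\langle l\rangle^{-6\nu}$. Projecting (13), and using $\langle i\rangle\le\langle l\rangle(1+|i-l|)$, gives
$$|w_i^\perp|\le C\sum_{l=0}^i\langle l\rangle^{-5\nu}\kappa^{i-l}\le C\langle i\rangle^{-5\nu}.$$
Then use $w_i-w_{i-1}=(J_i-I)w_{i-1}^\perp+\epsilon_i$.

(d) Since $J_{j,i}$ is the identity on $\mathcal P$, we have $|J_{j,i}(w_j'-w_j)|\le C\Delta$. Subtracting the two versions of (13) gives
$$|w_i'-w_i|\le C\Delta+C\sum_{l=j+1}^i\langle l\rangle^{-5\nu}|w_{l-1}'-w_{l-1}|,$$
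as long as $w'$ is bounded and lies in the strip of Lemma A.1. The coefficients are summable, so Gronwall's inequality applies. If $\Delta$ is small, its conclusion keeps $w'$ bounded and in the strip, by induction. ∎

The conditioning concerns only one pair of inputs. The next lemma shows that it controls every compact set.

**Lemma A.3 (Trapping).** *For every $\varrho>0$, the supremum of $|w_i|$ over $i\le L$ and real $|w_0|\le\varrho$ is tight under $(\mathbb P_L)_{L<\infty}$.*

*Proof.* Let $\mathcal T(\varrho)$ be the event that this supremum is finite for $L=\infty$. We first prove that $\mathbb P^\downarrow_A(\mathcal T(\varrho))=1$.

Decomposing at the time of the overall maximum gives
$$U(x)\,\mathbb P^\downarrow_x=\sum_{j\ge0}\big[\mathbb P^*\text{ on the first }j\text{ marks, restricted to }S_j=M_j\le x\big]\otimes\mathbb P^\downarrow_0 . \tag{14}$$
To check this, compute the density of the right side on the first $i$ marks. On $\{M_i\le x\}$, the terms $j\le i$ contribute $U(M_i-S_i)$, and the others contribute $U(x-S_i)-U(M_i-S_i)$. In particular, $\mathbb P^\downarrow_0\le U(x)\mathbb P^\downarrow_x$.

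*Step 1: $\mathbb P^\downarrow_0(\mathcal T(\varrho))>0$ for every $\varrho$.* By Lemmas A.1 and A.2(a), this holds for some small radius $\delta$. With positive probability, $m_1<1$ is small and $\tilde G_1$ is small in $C^1$ on the $\varrho$-ball. Then $H_1$ maps the $\varrho$-ball into the $\delta$-ball. The remaining marks have law $\mathbb P^\downarrow_{-S_1}\ge\mathbb P^\downarrow_0/U(-S_1)$.

*Step 2: $\mathbb P^\downarrow_x(\mathcal T(\varrho))\ge c$ whenever $\varrho\le1+x$.* Let $\varrho_j$ be the supremum of $|H_j\circ\cdots\circ H_1|$ on the $\varrho$-ball. By (8), $\varrho_j\le\varrho_{j-1}/2+\zeta_j^2$, so
$$\varrho_j\le2^{-j}\varrho+\sum_{i=1}^j2^{1-i}\zeta_{j+1-i}^2 .$$
Reversing the first $j$ marks turns $\{S_j=M_j\le x\}$ into $\{\min_{l\le j}S_l\ge0,\ S_j\le x\}$, and $\zeta_{j+1-i}$ into $\zeta_i$. Given the first $i$ reversed marks, the probabilities of these events sum over $j\ge i$ to at most $C(1+|S_i|)(1+x)$, by (W1). Thus
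$$\sum_j\mathbb E^*[\varrho_j;S_j=M_j\le x]\le2\varrho+C(1+x)\sum_i2^{-i}\mathbb E^*[\zeta_i^2(1+|S_i|)]\le CU(x).$$
By (14), the radius at the time of the maximum is at most $2C$ with probability at least $1/2$. The later marks independently have law $\mathbb P^\downarrow_0$, so Step 1 applies.

*Step 3: probability one.* Fix any $\varrho$. By Step 2, the conditional $\mathbb P^\downarrow_A$-probability of $\mathcal T(\varrho)$ given the first $j$ marks is at least $c$, unless $\varrho_j>1+A-S_j$. By (W3) and Cauchy–Schwarz, this exception has probability at most
$$C\,\mathbb E^*[\varrho_j;M_j\le A]\le C\,\mathbb P^*(M_j\le A)^{1/2}\longrightarrow0.$$
Lévy's zero–one law gives $\mathbb P^\downarrow_A(\mathcal T(\varrho))=1$.

*Step 4: finite $L$.* By (10), $\mathbb P_L\le C\,\mathbb P^\downarrow_A$ on the first $L/2$ marks. So the supremum over $i\le L/2$ is tight. Lemmas A.1 and A.2(b) extend this to $i\le L$. ∎

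### A.4 Proof of Theorem 4.1

By Lemmas A.1 and A.3, on each ball the conclusions of Lemma A.2(c,d) hold with deterministic constants, outside an event whose $\mathbb P_L$-probability is arbitrarily small, uniformly in $L$. We call its complement the good event.

*Step 1: convergence under $\mathbb P_L$.* For $L\ge2a$, put $s=S_{L-a}-S_a$ and
$$\mathcal H_{L,a}(w)=H_L\circ\cdots\circ H_{L-a+1}\big(e^{s/2}\,H_a\circ\cdots\circ H_1(w)\big).$$
In rescaled coordinates, this replaces $w_{L-a}$ by $w_a$. On the good event, Lemma A.2(c) gives $|w_{L-a}-w_a|\le Ca^{-3\nu}$. For large $a$, Lemma A.2(d) then gives, uniformly on the ball,
$$|\mathcal H_{L,a}-H_L\circ\cdots\circ H_1|\le Ca^{-2\nu}. \tag{15}$$

Fix $a$, and condition on the first $a$ and last $a$ marks. Then $(S_L,\mathcal H_{L,a})$ is a continuous function of $s$. The event $\mathcal E_L$ says that $M_a\le A$, that the middle walk stays below $A-S_a$, and that $s$ lies in a bounded interval determined by these marks.

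Apply (W2) to the middle walk. By (W1), $L^{3/2}$ times the conditional probability of $\mathcal E_L$ is at most $C(1+|S_a|)(1+|S_L-S_{L-a}|)^2$, which is integrable. By dominated convergence, $(S_L,\mathcal H_{L,a})$ converges in law under $\mathbb P_L$.

Together with (15), this shows that the laws of $(S_L,\hat B_L)$ are Cauchy in the bounded-Lipschitz metric. Hence they converge.

*Step 2: the form of the limit.* Let $j=\lfloor L/2\rfloor$. For the orbit started at $(v_0,y)$, let $g_L(y)$ be the coordinate of $w_j$ along $(0,e_1)$.

On the good event, apply Lemma A.2(d) at time $0$. It shows that $\hat B_L$ and $g_L$ are holomorphic and uniformly bounded on a fixed complex neighbourhood of the ball. Next apply (c) and (d) at time $j$ to two real orbits, which share their $v$-coordinate. This gives
$$|\hat B_L(y)-\hat B_L(y')|\le C|g_L(y)-g_L(y')|+CL^{-4\nu}.$$

By Montel's theorem, $(\hat B_L,g_L)$ is tight, and each limit $(\hat B,g)$ is almost surely real-analytic. On every ball it satisfies $|\hat B(y)-\hat B(y')|\le C|g(y)-g(y')|$ with a finite random $C$. So $\hat B$, and with it $G\circ\hat B$, has the form in (ii).

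*Step 3: construction of $\Pi$.* For bounded continuous $\varphi$, (7) gives
$$N_L\,\mathbb E[(W\varphi)(F_L);\mathcal E_L]=L^{3/2}\,\mathbb P^*(\mathcal E_L)\;\mathbb E_L\big[e^{-\theta S_L}(W\varphi)(G\circ\hat B_L)\big].$$
This converges by Step 1. The limiting measures increase with $A$. By (6), $N_LW\Pi_L$ converges weakly to their supremum $\Pi_W$, a finite measure carried by the functions in (ii).

Any two weights satisfy $W'\Pi_W=W\Pi_{W'}$. Also $\Pi_W(W=0)=0$, because $W$ is a weight with a smaller exponent multiplied by a bounded continuous function vanishing on $\{W=0\}$. So the measures $W^{-1}\Pi_W$ on the open sets $\{W>0\}$ agree on overlaps. Countably many of these sets cover the non-constant functions, and this defines $\Pi$.

If $\Phi$ is admissible, lower the exponents of its dominating weights slightly. Then $\Phi=\varphi\sum W$ with $\varphi$ bounded and continuous. This proves (i) and (ii).

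*Step 4: support.* We show that for continuous $g,\Psi$, compact $K$ and $\varepsilon>0$,
$$\inf_{L\ge1}N_L\,\Pi_L\Big(\sup_K|f-\Psi\circ g|<\varepsilon\Big)>0. \tag{16}$$
Each term is positive because the layers have full support, so it suffices to consider large $L$.

Write $F_{L+1}\overset d=G\circ\hat B_L\circ G_0$, with an independent layer $G_0$. Take $A=1$ and $v_0=\delta^2$, where $\delta$ is small. Choose $\Lambda_0$ with $\mathbb P_L(\Lambda\le\Lambda_0)\ge1/2$. The event $\mathcal E_L\cap\{\Lambda\le\Lambda_0\}$ does not involve $v_0$, and its $\mathbb P$-probability is at least $c/N_L$.

Independently, with positive probability, $\sup_K|G_0-\delta ge_1|\le\delta^2$. Since $J_{0,L}$ fixes $\mathcal P$, Lemma A.2(a) then gives, uniformly on $K$,
$$\hat B_L(G_0(x))=e^{S_L/2}\big(\delta g(x)e_1+O(\delta^2)\big).$$
Finally, require $G$ to be within $\varepsilon/2$ of $y\mapsto\Psi(e^{-S_L/2}y_1/\delta)$ on the unit ball. As $|S_L|\le1$, these targets form a compact family, so the conditional probability is bounded below. For a small fixed $\delta$, the three events imply the event in (16).

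Applying (i) to a continuous bump around a non-constant $\Psi\circ g$ now proves (iii).

*Step 5: one more layer.* If $\Phi$ is admissible, so is $f\mapsto\mathbb E\Phi(G\circ f)$. Apply (i), with output dimension $d$, to $B_L$, and use $N_L/N_{L-1}\to1/\rho$. This gives the identity in (iv). A non-constant $f$ has $G\circ f$ non-constant almost surely. So the total mass of $\Pi^{(d)}$, which is positive, equals $\rho$ times itself. It is therefore infinite, and so is that of $\Pi^{(p)}$. ∎

### A.5 Proof of Theorem 4.2

Now $r=r_c(d)$, so $S$ is centred under $\mathbb P$.

*Step 1: one pair.* Let $\bar Q_j$ solve (1) from $\bar Q_0=1$. Then $1-\bar Q_L$ is a composition of the Poisson generating functions $s\mapsto e^{m_j(s-1)}$, evaluated at $0$. So $\mathbb E\bar Q_L$ is the survival probability of a Poisson branching process in a random environment. When the logarithm of the offspring mean is centred with finite positive variance, this probability is asymptotic to $c_*L^{-1/2}$ with $c_*\in(0,\infty)$ [12].

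The map $u\mapsto1/(1-e^{-m/u})$ has derivative in $[0,1/m]$. Hence $0\le1/Q_L-1/\bar Q_L\le e^{-S_L}/Q_0$, and (5) gives
$$0\le\bar Q_L-Q_L\le Q_0^{-1}e^{-M_L-(M_L-S_L)}.$$
By (4), uniformly for $Q_0$ bounded below,
$$\sqrt L\,\mathbb EQ_L\to c_* . \tag{17}$$

Start the chain from the uniform law $\mu_0$ on a closed ball of distinct configurations. For the pair $(1,2)$ put $t_j=|V_j|^2/(2r^2)=m_jQ_{j-1}$. By (4) and (5),
$$\mathbb E\,t_j^\beta\le C_\beta\,j^{-1/2}\qquad\text{for every }\beta>0. \tag{18}$$
The function $\alpha(t)=\log\frac t{1-e^{-t}}$ is strictly increasing, with $0<\alpha(t)\le t$. Since
$$0\ge\log Q_j=\log Q_0+S_j-\sum_{i\le j}\alpha(t_i),$$
we have $\sum_{j\le L}t_j\ge M_L+\log Q_0$. Its mean is thus at least $c\sqrt L$ for large $L$. By (18) with $\beta=1/2$ and $\beta=2$, very small and very large $t_j$ contribute only a small fraction of this. So for some $t_*>0$,
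$$\sum_{j\le L}\mathbb P(t_j\ge t_*)\ge c\sqrt L\qquad\text{for large }L. \tag{19}$$

*Step 2: two pairs have nearly equal multipliers.* Use primes for a second pair, which may overlap the first. Let $\omega_j$ be the sine of the angle between $V_j$ and $V_j'$. Let $s_j$ be the sine of the angle between the corresponding differences of feature vectors $k(\cdot,z)$ in the RKHS. The feature map has a bounded second derivative, and its first derivative is $1/r$ times an isometry. Therefore
$$s_j\le\omega_j+C\operatorname{diam}Z_j .$$

Given the past, $\xi=V_j/\sqrt{2Q_{j-1}}$ and $\xi'=V_j'/\sqrt{2Q_{j-1}'}$ are standard Gaussian. After changing the sign of $\xi'$ if necessary,
$$\xi'=(1-s_{j-1}^2)^{1/2}\xi+s_{j-1}\eta,$$
with $\eta$ an independent standard Gaussian. Hence $\omega_j=s_{j-1}|\bar\eta|/|\xi'|$, where $\bar\eta$ is the component of $\eta$ orthogonal to $\xi$.

For a small $\beta\in(0,1/2)$, Cauchy–Schwarz gives
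$$\mathbb E\big[(|\bar\eta|/|\xi'|)^\beta\mid\text{past}\big]\le\big(\mathbb E(\chi^2_{d-1})^\beta\;\mathbb E(\chi^2_d)^{-\beta}\big)^{1/2}=:\kappa_0<1 .$$
By (18), $\mathbb Es_j^\beta\le\kappa_0\mathbb Es_{j-1}^\beta+Cj^{-1/2}$, and so $\mathbb Es_j^\beta\le Cj^{-1/2}$.

Since $\log^2(1+u)\le Cu^\beta$,
$$\log^2(m_j/m_j')\le C|\xi-\xi'|^\beta\big(|\xi|^{-\beta}+|\xi'|^{-\beta}\big).$$
The conditional mean of the right side is at most $Cs_{j-1}^\beta$, again by Cauchy–Schwarz. Thus
$$\sum_{j\le L}\mathbb E\log^2(m_j/m_j')\le C\sqrt L. \tag{20}$$

*Step 3: all pairs separate together.* Put $\Delta_j=\log(t_j/t_j')$ and $\bar\Delta_j=\log(Q_j/Q_j')$. Both have the same sign as their difference $\alpha(t_j)-\alpha(t_j')$. So
$$\Delta_j^2-\bar\Delta_j^2\ge|\Delta_j|\,|\alpha(t_j)-\alpha(t_j')|.$$
Also $\Delta_j=\bar\Delta_{j-1}+\log(m_j/m_j')$, and the last term has conditional mean zero. Telescoping and (20) give
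$$\sum_{j\le L}\mathbb E\big[|\Delta_j|\,|\alpha(t_j)-\alpha(t_j')|\big]\le C\sqrt L .$$
For $\delta<t_*/2$, it follows that
$$\sum_{j\le L}\mathbb P(t_j\ge t_*,\ t_j'\le\delta)\le\frac{C\sqrt L}{\log(t_*/\delta)}.$$
Sum over the second pair and compare with (19). For some $\delta_0>0$, the set $\mathcal K=\{z:\delta(z)\ge\delta_0\}$ satisfies
$$\sum_{j\le L}\mathbb P(Z_j\in\mathcal K)\ge c\sqrt L\qquad\text{for large }L. \tag{21}$$

*Step 4: renewal.* By (3), the transition laws from $\mathcal K$ all dominate $\eta_0\mu_0$ for some $\eta_0\in(0,1)$. Split the chain [17, 19]: after each visit to $\mathcal K$, with probability $\eta_0$ it regenerates from $\mu_0$.

Start from $\mu_0$. Let $\tau$ be the first positive regeneration time, and let $u_j$ be the probability of a regeneration at time $j$, with $u_0=1$. Then $u_{j+1}=\eta_0\mathbb P(Z_j\in\mathcal K)$, which is positive for $j\ge1$. So $\tau$ is aperiodic, and it is almost surely finite by (21). All transition laws are equivalent to Lebesgue measure. Hence regeneration is certain from almost every state, and therefore from every state. This gives Harris recurrence.

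Put $\pi^j=\mathbb P(Z_j\in\cdot\,,\tau>j)$. Then $\bar\pi=\sum_j\pi^j$ is invariant, and $\mathrm{Law}(Z_L)=\sum_{j\le L}u_{L-j}\pi^j$. With $\hat u(x)=\sum_ju_jx^j$, (17) gives
$$\hat u(x)\sum_jx^j\pi^j(q_{st})\sim c_*\Gamma(\tfrac12)(1-x)^{-1/2}\qquad(x\uparrow1).$$
By (21), $\hat u(x)\ge c(1-x)^{-1/2}$. Hence $\bar\pi(q_{st})<\infty$, and
$$\hat u(x)\sim c_1\Gamma(\tfrac12)(1-x)^{-1/2},\qquad c_1=c_*/\bar\pi(q_{st}).$$
In particular, $c_1$ does not depend on the pair.

Since $\sum_jx^j\mathbb P(\tau>j)=1/((1-x)\hat u(x))$, Karamata's Tauberian theorem gives
$$\mathbb P(\tau>j)\sim\frac{j^{-1/2}}{c_1\Gamma(\frac12)^2}.$$
For an aperiodic law with this tail, the Garsia–Lamperti theorem [11, Theorem 1.1] states that $\liminf_j\sqrt j\,u_j=c_1$.

Set $\pi_n=c_1\bar\pi$, whose mass $c_1\mathbb E\tau$ is infinite. By Fatou's lemma, the same lower bound on regeneration probabilities holds from any starting point. So for fixed $a$ and $\varepsilon>0$, and all large $L$,
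$$\sqrt L\,\mathrm{Law}(Z_L)\ge(1-\varepsilon)\,c_1\sum_{j\le a}\pi^j$$
as measures. By (17), the integral of $q_{st}$ against the left side tends to $c_*=\pi_n(q_{st})$. Letting $a\to\infty$ and $\varepsilon\to0$ proves the total variation limit. The limit does not depend on the starting configuration, so it is exchangeable. ∎

### A.6 Proofs of Theorem 4.3 and Corollary 4.4

By Cauchy–Schwarz,
$$y^\top(R(z)^{-1}\otimes I_p)\,y\ge\frac{|y_s-y_t|^2}{2q(z_s,z_t)}\ge\frac{r^2|y_s-y_t|^2}{|z_s-z_t|^2}.$$
With (3), this gives $\ell(z)\le C\delta(z)^{-pn^2}e^{-c/\delta(z)^2}$. So $\ell$ extends continuously by zero to configurations with a repeated point, and
$$\ell(z)\le C_b\,q_{12}(z)^b\qquad\text{for every }b>0. \tag{22}$$

*The case $r\le r_c(d)$.* Run the chain on the training inputs and the new inputs together. For $r<r_c(d)$, its law converges in total variation to a stationary law that does not depend on the distinct starting points [20, Theorem 4.3]. For $r=r_c(d)$, use Theorem 4.2.

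By (22), the measure $\ell\cdot\mathrm{Law}(Z_L)$, multiplied by $1$ or by $\sqrt L$ respectively, converges in total variation. The limit is finite, non-zero and independent of the inputs. Its mass gives (i). The predictive law is obtained by normalising and applying the GP regression kernel, which involves only $z$ and $y$. This gives (ii).

*The case $r>r_c(d)$.* Let $\Phi$ be bounded and continuous, and write $z=(f(x_i))_i$. By (22), the functional
$$f\mapsto\ell(z)\,\mathbb E\,\Phi(G_z\circ f),$$
set to zero where $\ell(z)=0$, is admissible on $C(\mathbb R^d,\mathbb R^d)$. So Theorem 4.1(i) applies to the numerator and denominator of (2).

The limiting denominator is positive. Indeed, by Theorem 4.1(iii) the support of $\Pi^{(d)}$ contains a map $x\mapsto\langle u,x\rangle e_1$ that separates the inputs. This proves (i) and the weak convergence.

The limit is (2) with the law of $B_L$ replaced by $\Pi^{(d)}$. By Theorem 4.1(iv), this is a version of the conditional law of $\Pi$ at distinct labels. By Theorem 4.1(ii), it is carried by interpolants of the stated form. ∎

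For Corollary 4.4, combine (22) for $b=\theta$ with $Q_L\le e^{S_L}$ and Theorem 4.3(i). The posterior density of $(m_1,\ldots,m_L)$ with respect to $\mathbb P^*$ is at most
$$CN_LQ_L^\theta\rho^Le^{-\theta S_L}\le CL^{3/2}.$$
Under $\mathbb P^*$, a fixed deviation of the empirical mean of a bounded function has exponentially small probability. The same is therefore true under the posterior. ∎

### A.7 Proof of Theorem 4.5

Since $e_0>0$, the support of $Y$ has diameter greater than $2\varepsilon+\delta$ for some $\delta>0$. Put $n'=\lfloor n/2\rfloor$. Let $\Omega_n$ be the event that $|Y_s-Y_t|\ge2\varepsilon+\delta$ for some $s,t\le n'$. Then $\mathbb P(\Omega_n^c)\le Ce^{-cn}$.

*The case $r>r_c(d)$.* On $\Omega_n$, every $f\in\mathcal V_{n'}$ has $|f(X_s)-f(X_t)|\ge\delta$. So (6) gives $\Pi_L(\mathcal V_{n'})\le C/N_L$.

The set $\mathcal V_n$ contains every function within $\varepsilon-\varepsilon_0$ of $f_0$ on the support of $X$. So (16), with $g=f_0$ and $\Psi$ the identity, gives $\Pi_L(\mathcal V_n)\ge c/N_L$.

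A fixed $f$ fits the last $n-n'$ samples with probability at most $e^{-(n-n')\mathrm{err}(f)}$. Write $\mathbb E'$ for expectation over these samples. On $\Omega_n$,
$$\mathbb E'\int e^{(n-n')\mathrm{err}(f)}\,\Pi_L(df\mid\mathcal V_n)\le\frac{N_L}c\,\Pi_L(\mathcal V_{n'})\le C .$$
Jensen's inequality now gives $\mathrm{Risk}(n,L)\le C/n$, uniformly in $L$.

*The case $r\le r_c(d)$.* Fix data in $\Omega_n$ with distinct inputs. Replace $\ell(z)$ by the probability that $|G(z_i)-Y_i|\le\varepsilon$ for all $i\le n$. This is positive on distinct configurations, and it is at most $Cq_{st}(z)$ by Chebyshev's inequality.

The proof of Theorem 4.3(ii) therefore applies. The predictive law at a new input converges in total variation to a law that does not depend on that input. The limiting error is then an average of errors of constant functions, so it is at least $e_0$. By Fatou's lemma,
$$\liminf_{L\to\infty}\mathrm{Risk}(n,L)\ge e_0\,\mathbb P(\Omega_n),$$
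and the right side tends to $e_0$ as $n\to\infty$. ∎
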